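\documentclass{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\ocp}{ocp}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\spn}{span}

\title{Characterizing hypergraphs with bounded subdeterminants\\ via disjoint cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest subdeterminant of the incidence matrix of a graph is $2^k$, where $k$ is the maximum number of vertex-disjoint odd cycles.
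We prove a counterpart for all hypergraphs, and indeed for all integer matrices.
A cycle of order $m$ is a primitive weighting of linearly independent hyperedges that covers every vertex a multiple of $m$ times.
We show that subdeterminants are bounded if and only if the product of the orders of disjoint cycles is bounded, both in the hypergraph and in its dual.
This answers, in the bounded-versus-unbounded sense, a question of Caoduro, Neuwohner and Paat that was open even for hyperedges of size at most three.
It follows that a matrix with a large subdeterminant has either an inverse submatrix with a large denominator or many disjoint almost totally unimodular submatrices.
We also show that neither disjoint nor independent packings of minimally non-unimodular subhypergraphs characterize bounded subdeterminants.
\end{abstract}

\section{Introduction}\label{sec:intro}

For an integer matrix $A$, let $\Delta(A)$ be the largest absolute value of the determinant of a square submatrix, where the empty submatrix has determinant $1$.
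The matrix is \emph{totally unimodular (TU)} if $\Delta(A)=1$.
It is \emph{almost TU} if it is not TU but all its proper submatrices are.
For a hypergraph $G=(V,E)$, let $M(G)\in\{0,1\}^{V\times E}$ be the incidence matrix and put $\Delta(G):=\Delta(M(G))$.
The submatrices of $M(G)$ correspond to the \emph{partial subhypergraphs} of $G$, and we say that $G$ \emph{contains} these.
The transpose of $M(G)$ is the incidence matrix of the \emph{dual} of $G$.

For graphs, one combinatorial parameter determines $\Delta$.

\begin{theorem}[Grossman, Kulkarni and Schochetman~\cite{GKS}]\label{thm:GKS}
Every graph $G$ satisfies $\Delta(G)=2^{\ocp(G)}$, where $\ocp(G)$ is the maximum number of vertex-disjoint odd cycles in $G$.
\end{theorem}

The case $\Delta=1$ has been extended to some classes of hypergraphs.
Call a hypergraph \emph{laminar} if its hyperedges of size at least $4$ form a laminar family.

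\begin{theorem}\label{thm:known}
Let $G$ be a hypergraph.
\begin{enumerate}[(i),leftmargin=*]
\item \textup{(Berge~\cite[\S5.3]{Berge})} If all hyperedges have size at most $3$, then $\Delta(G)=1$ if and only if $G$ contains no odd cycle.
\item \textup{(Caoduro, Neuwohner and Paat~\cite{CNP})} If $G$ is laminar, then $\Delta(G)=1$ if and only if $G$ contains no odd cycle, no tree house and no avocado.
\end{enumerate}
\end{theorem}

Tree houses and avocados are two explicit families defined in~\cite{CNP}; we will not need their definitions.
Caoduro, Neuwohner and Paat regard their theorem as a step towards understanding hypergraphs with \emph{bounded} subdeterminants.
They ask for a characterization when the hyperedges of size at least $4$ are disjoint, and point out that none is known even if there are no such hyperedges.
We give a characterization that needs no assumption on the hyperedges.
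It uses the following substitute for odd cycles.

\begin{definition}\label{def:cycle}
Let $B=A[U,F]$ be a nonsingular square submatrix of an integer matrix $A$, and let $m\ge2$.
A \textbf{cycle of order $m$} in $B$ is a vector $c\in(\Z/m\Z)^F$ of additive order $m$ with $Bc=0$.
A \textbf{packing} in $A$ consists of such a submatrix $B$ and cycles $c_1,\dots,c_s$ in $B$ with pairwise disjoint supports.
Its \textbf{weight} is the product of their orders.
We write $\omega(A)$ for the largest weight of a packing in $A$, which is $1$ if there is no cycle, and set
\[
\pi(A):=\max\{\omega(A),\,\omega(A^\top)\}.
\]
\end{definition}

For $A=M(G)$, a cycle of order $m$ gives multiplicities to the hyperedges in $F$ so that each vertex in $U$ is covered a multiple of $m$ times.
An odd cycle with all multiplicities equal to $1$ is a cycle of order $2$.
Hence $\pi(M(G))=2^{\ocp(G)}$ for every graph $G$, by Theorem~\ref{thm:GKS} and Observation~\ref{obs:group} below.
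In hypergraphs, all orders occur.
For example, take the edges $\{r,\ell_i\}$ for $1\le i\le m+1$ with multiplicity $m-1$, and the hyperedge $\{r,\ell_1,\dots,\ell_{m+1}\}$ with multiplicity $1$.
This is a cycle of order $m$, and for $m=2$ it is the smallest tree house.

Our main result says that packings account for all large subdeterminants.

\begin{theorem}\label{thm:main}
There is a function $f$ such that every integer matrix $A$ satisfies
\[
\pi(A)\;\le\;\Delta(A)\;\le\;f(\pi(A)).
\]
\end{theorem}

The Smith normal form of $B$ supplies cycles whose orders multiply to $|\det B|$, but their supports may overlap arbitrarily.
The content of Theorem~\ref{thm:main} is that the supports can be made disjoint.
To isolate this point, define the \emph{fractionality} of $A$ as the least positive integer $\varphi$ such that $\varphi B^{-1}$ is integral for every nonsingular square submatrix $B$.
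Graphs have fractionality at most $2$, so Theorem~\ref{thm:GKS} concerns matrices of bounded fractionality.
We derive Theorem~\ref{thm:main} from the following statement about all such matrices.

\begin{theorem}\label{thm:core}
For all positive integers $\varphi$ and $s$ there is an integer $D(\varphi,s)$ with the following property.
If the fractionality of $A$ divides $\varphi$ and $\Delta(A)>D(\varphi,s)$, then, for some prime $p$ dividing $\varphi$, one of $A$ and $A^\top$ has a packing of $s$ cycles of order $p$.
\end{theorem}

For $\varphi=2$, the obstructions are packings of \emph{Eulerian} sets.
That is, $\Delta(A)$ is large if and only if $A$ or $A^\top$ has a submatrix with linearly independent columns that can be split into many nonempty classes, each summing to an even vector.
We prove two further consequences in Section~\ref{sec:cor}.

\begin{corollary}\label{cor:disjoint}
Under the hypotheses of Theorem~\ref{thm:core}, $A$ has $s$ almost TU submatrices, no two of which share a row or a column.
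If $A=M(G)$ for a laminar hypergraph $G$, then $G$ contains $s$ partial subhypergraphs, no two of which share a vertex or a hyperedge, each being an odd cycle, a tree house or an avocado.
\end{corollary}

\begin{corollary}\label{cor:rank3}
There is a function $g$ such that $\omega(M(G))\le\Delta(G)\le g(\omega(M(G)))$ for every hypergraph $G$ whose hyperedges have size at most $3$.
\end{corollary}

One might hope for a characterization that packs only the obstructions of Theorem~\ref{thm:known}.
There are two natural ways to pack them.
One can ask that they be disjoint, or that they be independent, in the sense that they form the diagonal blocks of a block triangular submatrix.
Our last result shows that both fail.

\begin{theorem}\label{thm:examples}
For every $k\ge3$ there are hypergraphs $H_k$ and $G_k$, with hyperedges of size at most $3$, degrees at most $4$ and fractionality $2$, such that the following hold.
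\begin{enumerate}[(i),leftmargin=*]
\item $\Delta(H_k)=2$, but $H_k$ contains $k$ odd cycles, no two of which share a vertex or a hyperedge.
\item $\Delta(G_k)\ge 2^k$, but for any two odd cycles $C$ and $C'$ in $G_k$, some hyperedge of $C$ contains a vertex of $C'$.
Moreover, $\omega(M(G_k)^\top)=2$.
\end{enumerate}
\end{theorem}

Here a hyperedge of $C$ is understood as a hyperedge of $G_k$, before it is restricted to the vertices of $C$.
The last assertion shows that Theorem~\ref{thm:main} needs both $A$ and $A^\top$.

Our characterization has two limitations.
It decides when subdeterminants are bounded, but it does not list the obstructions for a particular value of $\Delta$.
It also treats a single cycle of large order as an obstruction and does not describe its shape further.

Section~\ref{sec:prelim} collects the results we cite, and Section~\ref{sec:schur} introduces our main tool, a dichotomy for matrices over a finite field.
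Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:core}, with the details in Sections~\ref{sec:residue}--\ref{sec:dichotomy}.
The corollaries and examples follow in Sections~\ref{sec:cor} and~\ref{sec:examples}.

\subsection{Connections to integer programs with bounded subdeterminants}

It is conjectured that integer programs with $\Delta(A)$ bounded by a constant can be solved in polynomial time; see~\cite{Fio26} for a recent account.
This is known for $\Delta(A)\le2$~\cite{AWZ} and for matrices with two nonzero entries in each row or in each column~\cite{FJWY}.
Extensions in~\cite{Aprile,Kober} allow a constant number of further rows and columns.
The algorithm of Fiorini, Joret, Weltge and Yuditsky~\cite{FJWY} begins by using Theorem~\ref{thm:GKS} to replace the bound on determinants by a bound on a packing number.
Theorem~\ref{thm:main} makes such a replacement for every matrix.
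We do not derive an algorithm from it.

\subsection{Earlier work on obstructions}

Camion~\cite{Camion} characterized TU matrices by a condition on their Eulerian submatrices.
Beyond the TU case, excluded substructures for bounded determinants appear in~\cite{OW,PSWX}; these give necessary conditions.
Matrices whose fractionality divides $k$ are the $k$-regular matrices of Appa and Kotnyek~\cite{AK}, and fractionality is closely related to circuit imbalance~\cite{ENV}.
Shi~\cite{Shi} recently studied integer programs with few disjoint imbalanced circuits, which is a different packing parameter.

Our proof rests on a theorem of Geelen, Gerards and Whittle on disjoint cocircuits~\cite{GGW} and on a density bound for complex-representable matroids~\cite{GNW,KL}.
Three further ideas are borrowed.
Reducing a rescaled matrix modulo a prime is the passage to a residue matroid in the theory of Dress and Wenzel~\cite{DW}.
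Using a second prime to exclude long lines is familiar from the study of $\Delta$-modular matroids~\cite{GNW}.
The Ramsey argument in Lemma~\ref{lem:identity} is that of Ding, Oporowski, Oxley and Vertigan~\cite{DOOV}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]:=\{1,\dots,n\}$, and $\ind{\cdot}$ is $1$ if the condition in brackets holds and $0$ otherwise.
For a prime $p$, let $v_p$ be the $p$-adic valuation.
A rational matrix is \emph{$p$-integral} if all its entries have $v_p\ge0$; such a matrix has a reduction modulo $p$ over $\F_p$.
We use matroid terminology as in~\cite{Oxley}.

For a nonsingular integer matrix $B\in\Z^{U\times F}$, consider the group
\[
\mathcal G(B):=B^{-1}\Z^U/\Z^F\subseteq(\Q/\Z)^F .
\]
It has order $|\det B|$, and its exponent is the least $\varphi\ge1$ with $\varphi B^{-1}$ integral.
The map $c\mapsto c/m$ identifies the cycles of order $m$ in $B$ with the elements of order $m$ in $\mathcal G(B)$.

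\begin{observation}\label{obs:group}
Let $A$ be an integer matrix.
Then $\pi(A)\le\Delta(A)$, and the fractionality of $A$ divides $\lcm(1,\dots,\omega(A))$.
\end{observation}

\begin{proof}
Elements of $\mathcal G(B)$ with disjoint supports generate a direct sum of cyclic groups.
So the weight of a packing in $B$ divides $|\det B|$, and the same applies to $A^\top$.
A finite abelian group has an element whose order is the exponent.
Hence every $\mathcal G(B)$ has exponent at most $\omega(A)$, and the fractionality is the least common multiple of these exponents.
\end{proof}

We use the following two theorems.

\begin{theorem}[Geelen, Gerards and Whittle~\cite{GGW}]\label{thm:GGW}
For all positive integers $n,s,q$ there is an integer $R(n,s,q)$ such that every matroid of rank greater than $R(n,s,q)$ with no $U_{2,q+2}$-minor has $s$ pairwise disjoint cocircuits or an $M(K_n)$-minor.
\end{theorem}

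\begin{theorem}[Kroeker and Lund~{\cite[Theorem 1.5]{KL}}]\label{thm:KL}
Let $\ell\ge3$.
A simple complex-representable matroid of rank $m$ with no $U_{2,\ell}$-minor has at most $m+(\ell-3)\binom m2$ elements.
\end{theorem}

Geelen, Nelson and Walsh~\cite{GNW} proved Theorem~\ref{thm:KL} for $m$ large in terms of $\ell$, and that case would suffice here.
Recall that a matroid representable over $\F_q$ has no $U_{2,q+2}$-minor.

A family of vectors in an $n$-dimensional space \emph{contains a clique} if the space has a basis $e_1,\dots,e_n$ such that each $e_a$, and each $e_a-e_b$ with $a\neq b$, is a nonzero multiple of a member of the family.
Every minor of a matroid is a spanning restriction of the contraction of an independent set~\cite[Lemma 3.3.2]{Oxley}.
Also, all representations of $M(K_{n+1})$ over a given field are projectively equivalent~\cite[Proposition 6.6.5]{Oxley}.
Together these give the following.

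\begin{observation}\label{obs:clique}
Suppose that a finite family of vectors spans a space $V$ and that its matroid has an $M(K_{n+1})$-minor.
Then there is an independent subfamily, with span $V_0$, such that $\dim V/V_0=n$ and the images of the other vectors in $V/V_0$ contain a clique.
\end{observation}

\section{Schur minors}\label{sec:schur}

Let $P$ be a matrix over a field, with rows indexed by $X$ and columns by $Y$.
Suppose that $P[X_0,Y_0]$ is square and nonsingular, possibly empty, and put $X':=X\setminus X_0$ and $Y':=Y\setminus Y_0$.
The \emph{Schur complement} with \emph{pivot rows} $X_0$ and \emph{pivot columns} $Y_0$ is
\[
P/(X_0,Y_0):=P[X',Y']-P[X',Y_0]\,P[X_0,Y_0]^{-1}P[X_0,Y'].
\]

\begin{definition}
A \textbf{Schur minor} of $P$ is a matrix obtained from a submatrix of a Schur complement of $P$ by permuting rows and columns and multiplying them by nonzero scalars.
\end{definition}

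We compute Schur complements as follows.
Write $P_{xy}=f_x(v_y)$ with vectors $v_y$ in a space $V$ and functionals $f_x\in V^*$.
We refer to the $f_x$ as rows and to the $v_y$ as columns.
As $P[X_0,Y_0]$ is nonsingular,
\[
V=W\oplus\spn\{v_y:y\in Y_0\},\qquad\text{where } W:=\bigcap_{x\in X_0}\ker f_x .
\]
Let $\bar v_y$ be the projection of $v_y$ to $W$.
It is the unique vector that differs from $v_y$ by a combination of pivot columns and is annihilated by all pivot rows.
Then
\begin{equation}\label{eq:schur}
\big(P/(X_0,Y_0)\big)_{xy}=f_x(\bar v_y).
\end{equation}
Two successive projections of this kind amount to one projection with all pivot rows and columns together.
Hence the Schur minor relation is transitive.

Call $P$ \emph{$s$-split} if its column space or its row space contains $s$ nonzero vectors with pairwise disjoint supports.

\begin{observation}\label{obs:inherit}
If a Schur complement of $P$ is $s$-split, then so is $P$.
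\end{observation}

\begin{proof}
By~\eqref{eq:schur}, a column of the Schur complement, extended by zeros on $X_0$, equals $(f_x(\bar v_y))_{x\in X}$.
This is a linear combination of columns of $P$.
The argument for rows is symmetric.
\end{proof}

Let $O_m$ be the $m\times(2^m-1)$ matrix whose columns are all nonzero $\{0,1\}$-vectors.
The next theorem is our main tool.

\begin{theorem}\label{thm:dichotomy}
For every prime $p$ and all positive integers $s,m$ there is an integer $r(p,s,m)$ such that every matrix over $\F_p$ of rank at least $r(p,s,m)$ is $s$-split or has $O_m$ as a Schur minor.
\end{theorem}

The theorem would be false with the column space alone.
The transposed incidence matrix of an oriented complete graph has no two disjoint vectors in its column space, and it is TU.
The proof, in Section~\ref{sec:dichotomy}, shows that if this behaviour occurs on both sides, then $O_m$ appears.

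\section{A proof of Theorems~\ref{thm:main} and~\ref{thm:core}}\label{sec:main}

We apply Theorem~\ref{thm:dichotomy} to the leading $p$-adic part of an inverse matrix.
For a nonsingular integer matrix $B$ and a prime $p$, let $e_p(B)$ be the least integer $e\ge0$ such that $p^eB^{-1}$ is $p$-integral.
If $e_p(B)\ge1$, then the \emph{$p$-residue} of $B$ is the reduction of $p^{e_p(B)}B^{-1}$ modulo $p$.

The first lemma provides a residue of large rank, and the second restricts its Schur minors.
They are proved in Sections~\ref{sec:residue} and~\ref{sec:tame}.

\begin{lemma}\label{lem:residue}
Suppose that the fractionality of $A$ divides $\varphi$ and that $\Delta(A)>\varphi^{\,r\log_2\varphi}$ for some $r\ge1$.
Then there are a prime $p$ dividing $\varphi$ and a nonsingular square submatrix $B$ of $A$ with $e_p(B)\ge1$ whose $p$-residue has rank at least $r$.
\end{lemma}

\begin{lemma}\label{lem:tame}
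Suppose that the fractionality of $A$ divides $\varphi$.
Let $q$ be a prime that does not divide $\varphi$, and let $m$ satisfy
\begin{equation}\label{eq:m}
2^m-1>m+(q-1)\binom m2 .
\end{equation}
Then no $p$-residue of a nonsingular square submatrix of $A$ has $O_m$ as a Schur minor.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
If $\varphi=1$, then $A$ is TU and we take $D(1,s):=1$.
Otherwise, choose $q$ and $m$ as in Lemma~\ref{lem:tame}; they depend only on $\varphi$.
Let $r$ be the maximum of $r(p,s,m)$ over the primes $p$ dividing $\varphi$, and put $D(\varphi,s):=\lceil\varphi^{\,r\log_2\varphi}\rceil$.

Assume $\Delta(A)>D(\varphi,s)$.
Lemma~\ref{lem:residue} gives $p$ and $B$ such that the $p$-residue $P$ of $B$ has rank at least $r$.
By Lemma~\ref{lem:tame} and Theorem~\ref{thm:dichotomy}, $P$ is $s$-split.

Let $e:=e_p(B)\ge1$.
The product of $B$ and $p^eB^{-1}$, in either order, is $p^eI$.
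Therefore $BP=0$ and $PB=0$ over $\F_p$.
So every nonzero vector in the column space of $P$ is a cycle of order $p$ in $B$, and every nonzero vector in the row space is a cycle of order $p$ in $B^\top$.
The $s$ vectors with disjoint supports form the required packing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is in Observation~\ref{obs:group}.
For $k\ge1$, put
\[
f(k):=D\big(\lcm(1,\dots,k),\ \lfloor\log_2k\rfloor+1\big),
\]
and let $k=\pi(A)$.
By Observation~\ref{obs:group}, the fractionality of $A$ divides $\lcm(1,\dots,k)$.
If $\Delta(A)>f(k)$, then Theorem~\ref{thm:core} gives a packing in $A$ or $A^\top$ of weight at least $2^{\lfloor\log_2k\rfloor+1}>k$, which is impossible.
\end{proof}

\section{A proof of Lemma~\ref{lem:residue}}\label{sec:residue}

Suppose that the conclusion fails.
Fix a prime $p$ dividing $\varphi$ and put $t:=v_p(\varphi)$.
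Let $B$ be a nonsingular square submatrix of $A$, and note that $e_p(B)\le t$.
We bound $v_p(\det B)$ by deleting one row and one column at a time.

Assume that $e:=e_p(B)\ge1$, and let $\rho$ be the rank of the $p$-residue of $B$.
Then $1\le\rho<r$.
Choose an entry $(B^{-1})_{ji}$ of valuation $-e$, and obtain $B'$ from $B$ by deleting row $i$ and column $j$.
By Cramer's rule, $\det B'=\pm(B^{-1})_{ji}\det B$.
Hence $B'$ is nonsingular and
\[
v_p(\det B')=v_p(\det B)-e .
\]
The formula for the inverse of a block matrix gives $(B')^{-1}=B^{-1}/(\{j\},\{i\})$.
The pivot entry of $p^eB^{-1}$ has valuation $0$.
So $p^e(B')^{-1}$ is $p$-integral, and its reduction is a Schur complement of the $p$-residue of $B$ of rank $\rho-1$.
If $\rho>1$, then $e_p(B')=e$ and the $p$-residue of $B'$ has rank $\rho-1$.
If $\rho=1$, then $e_p(B')<e$.

Repeat this step until $e_p$ is $0$.
At that point the matrix and its inverse are both $p$-integral, so the determinant has valuation $0$.
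For each $e\in[t]$, fewer than $r$ steps are taken while $e_p$ equals $e$, and each lowers the valuation of the determinant by $e$.
Thus the original matrix satisfies
\[
v_p(\det B)\le r\,(1+2+\dots+t)\le rt^2\le v_p(\varphi)\,r\log_2\varphi .
\]
Since $\varphi B^{-1}$ is integral, every prime factor of $\det B$ divides $\varphi$.
Multiplying over these primes yields $|\det B|\le\varphi^{\,r\log_2\varphi}$.
This holds for every $B$, contrary to the hypothesis on $\Delta(A)$.\qed

\section{A proof of Lemma~\ref{lem:tame}}\label{sec:tame}

Let $B$ be a nonsingular square submatrix of $A$ with $e:=e_p(B)\ge1$.
Put $Q:=p^eB^{-1}$, and let $P$ be the reduction of $Q$ modulo $p$.
Let $N$ be the matroid of the columns of $[\,I\mid Q\,]$ over $\Q$.

We first bound the lines in the minors of $N$.
Multiplying by $B$ and rescaling columns shows that $[\,B\mid I\,]$ also represents $N$.
Each maximal minor of $[\,B\mid I\,]$ is, up to sign, a subdeterminant of $A$.
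If it is nonzero, then all its prime factors divide $\varphi$, so it remains nonzero modulo $q$.
Hence $N$ is representable over $\F_q$ and has no $U_{2,q+2}$-minor.

Now suppose that the submatrix of $P/(X_0,Y_0)$ with rows $X_1$ and columns $Y_1$ is $O_m$, up to permutations and scaling.
The determinant of $Q[X_0,Y_0]$ is nonzero modulo $p$.
Therefore
\[
Z:=\big(Q/(X_0,Y_0)\big)[X_1,Y_1]
\]
is defined and $p$-integral, and it reduces modulo $p$ to that copy of $O_m$.

The columns of $O_m$ are nonzero and pairwise non-parallel, and they have rank $m$.
The same then holds for the columns of $Z$ over $\Q$.
Indeed, if two $p$-integral vectors with nonzero reductions are parallel, then their ratio has valuation $0$ and their reductions are parallel.

The matrix $Z$ represents a minor of $N$.
To obtain it, contract the columns of $I$ indexed outside $X_0\cup X_1$ and the columns of $Q$ indexed by $Y_0$, and then restrict to $Y_1$.
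So we have a simple complex-representable matroid of rank $m$ with $2^m-1$ elements and no $U_{2,q+2}$-minor.
By~\eqref{eq:m}, this contradicts Theorem~\ref{thm:KL} with $\ell=q+2$.\qed

\section{A proof of Theorem~\ref{thm:dichotomy}}\label{sec:dichotomy}

All matrices in this section are over $\F_p$.
Let $D_n$ be the $n\times\binom{n+1}2$ matrix whose columns are the unit vectors $e_a$ and the differences $e_a-e_b$ for $a<b$.
For an $n\times n$ matrix $H$, we describe $D_n^\top HD_n$ in the language of Section~\ref{sec:schur}.
Its columns are the vectors $e_b$ and their differences, and its rows are the functionals $g_a$ and their differences, where $g_a(e_b)=H_{ab}$.
Signs and other nonzero scalar factors of rows and columns play no role below.

Since the Schur minor relation is transitive, Theorem~\ref{thm:dichotomy} follows by combining the next three lemmas.

\begin{lemma}\label{lem:twocliques}
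For all $s$ and $n$, every matrix of sufficiently large rank that is not $s$-split has a Schur minor $D_n^\top HD_n$ with $H$ nonsingular.
\end{lemma}

\begin{lemma}\label{lem:identity}
For every $k$ there is an $n$ such that $D_n^\top HD_n$ has $D_k^\top D_k$ as a Schur minor for every nonsingular $n\times n$ matrix $H$.
\end{lemma}

\begin{lemma}\label{lem:universal}
For $k=m+m2^{m-1}$, the matrix $D_k^\top D_k$ has $O_m$ as a Schur minor.
\end{lemma}

\subsection{A proof of Lemma~\ref{lem:twocliques}}

Put $n_1:=R(n+1,s,p)+1$, and let $P$ be a matrix of rank greater than $R(n_1+1,s,p)$ that is not $s$-split.
Write $P_{xy}=f_x(v_y)$, where $V$ is the column space of $P$.
Then the $v_y$ span $V$ and the $f_x$ span $V^*$.
In the notation of~\eqref{eq:schur}, there are natural isomorphisms
\begin{equation}\label{eq:quot}
W\cong V/\spn\{v_y:y\in Y_0\}\qquad\text{and}\qquad W^*\cong V^*/\spn\{f_x:x\in X_0\}.
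\end{equation}
Thus the columns and rows of a Schur complement are the images of the old columns and rows in these quotients.
In particular, they span $W$ and $W^*$.

The cocircuits of the matroid of the rows $f_x$ are supports of vectors in the column space of $P$.
So this matroid does not have $s$ disjoint cocircuits, and by Theorem~\ref{thm:GGW} it has an $M(K_{n_1+1})$-minor.
Let $X_0$ index an independent set of rows as in Observation~\ref{obs:clique}.
Choose $Y_0$ with $P[X_0,Y_0]$ nonsingular, and put $P_1:=P/(X_0,Y_0)$.
By~\eqref{eq:quot}, $P_1$ has rank $n_1$ and its rows contain a clique.
Let $g_1,\dots,g_{n_1}$ be the basis of $W^*$ that defines this clique.

By Observation~\ref{obs:inherit}, $P_1$ is not $s$-split.
The cocircuits of the matroid of its columns are supports of vectors in its row space.
By Theorem~\ref{thm:GGW} and the choice of $n_1$, this matroid has an $M(K_{n+1})$-minor.
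Let $Y_1$ index an independent set of columns as in Observation~\ref{obs:clique}, so that $|Y_1|=n_1-n$.

As $g_1,\dots,g_{n_1}$ is a basis of $W^*$, we can choose pivot rows $X_1$ \emph{among these $n_1$ rows} with $P_1[X_1,Y_1]$ nonsingular.
Relabel so that they are $g_{n+1},\dots,g_{n_1}$.
Let $W'\subseteq W$ be their common kernel, which has dimension $n$.
By~\eqref{eq:quot}, the columns of $P_1/(X_1,Y_1)$ contain a clique, defined by a basis $e_1,\dots,e_n$ of $W'$.
The restrictions of $g_1,\dots,g_n$ to $W'$ form a basis of $(W')^*$, and they and their differences are rows of $P_1/(X_1,Y_1)$.
Hence $D_n^\top HD_n$ is a Schur minor of $P$, where $H_{ab}:=g_a(e_b)$ is nonsingular.\qed

\subsection{A proof of Lemma~\ref{lem:identity}}

By Ramsey's theorem, there is an $N$ such that every coloring of the pairs from $[N]$ with $p^3$ colors has a monochromatic set of size $4k+2$.
Put $n:=2p^N$.

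We select rows $a_1,\dots,a_N$ and columns $b_1,\dots,b_N$ of $H$ while maintaining a set $S$ of candidate columns, initially all of them.
The columns of $H$ are distinct.
So, as long as $|S|\ge2$, some row $a_i$ is not constant on $S$.
Let $\beta_i$ be its most frequent value on $S$, and choose $b_i\in S$ with $H_{a_ib_i}\ne\beta_i$.
Then keep only the candidates on which row $a_i$ has value $\beta_i$.
At least a $1/p$ fraction of $S$ is kept, so $N$ steps are possible.
The selected columns are distinct.
So are the selected rows, since each is constant on all later candidate sets.

Color the pair $i<j$ by $(H_{a_ib_i},H_{a_ib_j},H_{a_jb_i})$.
Take a monochromatic set of size $4k+2$ and discard its largest member.
After relabeling, there are scalars $\alpha\ne\beta$ and $\gamma$ such that, for $i,j\in[4k+1]$,
\[
g_i(e_j)=\begin{cases}\beta&\text{if } i<j,\\ \alpha&\text{if } i=j,\\ \gamma&\text{if } i>j.\end{cases}
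\]

\subsubsection*{Case 1: $\gamma=\beta$}
For $a\in[k]$, put $h_a:=(g_a-g_{4k+1})/(\alpha-\beta)$.
The $h_a$ and their differences are rows of $D_n^\top HD_n$, and $h_a(e_b)=\ind{a=b}$ for $a,b\in[k]$.
Together with the columns $e_1,\dots,e_k$ and their differences, they form $D_k^\top D_k$.

\subsubsection*{Case 2: $\gamma\ne\beta$}
For $a,b\in[2k]$, put
\[
h_a:=\frac{g_{2a-1}-g_{4k+1}}{\beta-\gamma}\qquad\text{and}\qquad u_b:=e_{2b},
\]
and let $h_{2k+1}:=0$.
The functionals $h_1,\dots,h_{2k}$ and their differences are rows, and the $u_b$ and their differences are columns.
We have $h_a(u_b)=\ind{a\le b}$.

Take the pivot rows $h_{2i-1}-h_{2i+1}$ and the pivot columns $u_{2i-1}$ for $i\in[k]$.
Since
\[
(h_{2i-1}-h_{2i+1})(u_b)=\ind{b\in\{2i-1,2i\}},
\]
the pivot block is an identity matrix, and the projection of $u_{2j}$ is $w_j:=u_{2j}-u_{2j-1}$.
For $i,j\in[k]$,
\[
h_{2i}(w_j)=\ind{i\le j}-\ind{i<j}=\ind{i=j}.
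\]
By~\eqref{eq:schur}, the rows $h_{2i}$ and their differences, with the columns $u_{2j}$ and their differences, form $D_k^\top D_k$ in the Schur complement.\qed

\subsection{A proof of Lemma~\ref{lem:universal}}

Index the $k$ coordinates by the elements of $[m]$ and by the pairs $(S,a)$ with $a\in S\subseteq[m]$.
The columns of $D_k^\top D_k$ are the $e_i$ and their differences.
Its rows are the $g_i$ and their differences, where $g_i(e_j)=\ind{i=j}$.
For $a\in S\subseteq[m]$, consider the column
\[
c_{S,a}:=e_a-e_{(S,a)} .
\]
For nonempty $S$, let $a_S:=\min S$.
For every pair $(S,a)$ with $a\neq a_S$, take the pivot row $g_{(S,a_S)}-g_{(S,a)}$ and the pivot column $c_{S,a}$.
The pivot block is an identity matrix.

Fix a nonempty set $S$.
The vector $\sum_{a\in S}c_{S,a}$ differs from $c_{S,a_S}$ by a sum of pivot columns.
It has the entry $-1$ in every coordinate $(S,a)$ and the entry $0$ in every coordinate $(S',a)$ with $S'\neq S$.
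So all pivot rows annihilate it, and it is the projection of $c_{S,a_S}$.
For $i\in[m]$, the row $g_i$ takes the value $\ind{i\in S}$ on this projection.
Hence the rows $g_1,\dots,g_m$ and the columns $c_{S,a_S}$ form $O_m$ in the Schur complement.\qed

\section{Consequences for laminar hypergraphs}\label{sec:cor}

We first turn a packing into disjoint square blocks.

\begin{lemma}\label{lem:blocks}
Suppose that a nonsingular integer matrix $B$ has $s$ cycles with pairwise disjoint supports.
Then there are pairwise disjoint column sets $K_1,\dots,K_s$ and pairwise disjoint row sets $U_1,\dots,U_s$ such that each $B[U_i,K_i]$ is square, nonsingular and not TU.
If $B$ is a $\{0,1\}$-matrix, then these sets can be chosen so that no row of $B$ has exactly one nonzero entry in any $K_i$.
\end{lemma}

\begin{proof}
Reduce the $i$-th cycle modulo a prime $p_i$ that divides its order.
The result is a nonzero vector in the kernel of $B$ over $\F_{p_i}$; let $K_i$ be its support.
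If $B$ is a $\{0,1\}$-matrix, then a row with exactly one nonzero entry in $K_i$ would not annihilate this vector.

Expand $\det B$ along the column sets $K_1,\dots,K_s$ by Laplace's rule.
Some term is nonzero, which gives disjoint row sets $U_i$ with $B[U_i,K_i]$ nonsingular.
Each of these blocks is singular modulo $p_i$, so its determinant has absolute value at least $p_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disjoint}]
Apply Lemma~\ref{lem:blocks} to the packing from Theorem~\ref{thm:core}.
This gives $s$ non-TU submatrices of $A$ on disjoint rows and columns, and each contains an almost TU submatrix.
Partial subhypergraphs of a laminar hypergraph are laminar, so the second statement follows from Theorem~\ref{thm:known}(ii).
\end{proof}

For hyperedges of size at most $3$, a packing in the dual yields a packing in the hypergraph itself.

\begin{lemma}\label{lem:rank3}
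Let all hyperedges of $G$ have size at most $3$.
If $M(G)^\top$ has a packing of $s$ cycles, then $G$ contains $s$ odd cycles such that no hyperedge of one contains a vertex of another.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:blocks} gives disjoint vertex sets $K_i$ and disjoint hyperedge sets $F_i$ such that each $M(G)[K_i,F_i]$ is nonsingular and not TU.
Moreover, no hyperedge in $\bigcup_jF_j$ meets any $K_i$ in exactly one vertex.
A hyperedge in $F_i$ meets $K_i$ by nonsingularity, so it has at least two vertices there.
It then has at most one vertex in $K_j$ for $j\ne i$, and hence none.
By Theorem~\ref{thm:known}(i), each block $M(G)[K_i,F_i]$ contains an odd cycle.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank3}]
Let $k:=\omega(M(G))$ and $s:=\lfloor\log_2k\rfloor+1$.
By Observation~\ref{obs:group}, $k\le\Delta(G)$ and the fractionality of $M(G)$ divides $\varphi:=\lcm(1,\dots,k)$.
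We claim that $g(k):=D(\varphi,s)$ is an upper bound on $\Delta(G)$.
Otherwise, Theorem~\ref{thm:core} gives a packing of $s$ cycles in $M(G)$ or in its transpose.
In the latter case, the odd cycles from Lemma~\ref{lem:rank3} form a nonsingular block diagonal submatrix, and thus a packing of $s$ cycles in $M(G)$.
In both cases $k\ge2^s>k$, a contradiction.
\end{proof}

\section{A proof of Theorem~\ref{thm:examples}}\label{sec:examples}

Both constructions are variations on the Escher walls of Lov\'asz and Schrijver; see~\cite{Reed}.
Take lines $\gamma_0,\gamma_1,\dots,\gamma_k$ in general position in the real projective plane.
Form a graph $\Gamma_0$ from the points in which $\gamma_1,\dots,\gamma_k$ cross and the segments of these lines between consecutive crossings.
Replace each segment by a path of length $3$ if it meets $\gamma_0$, and by a path of length $2$ otherwise.

A cycle of $\Gamma_0$ is odd exactly if it crosses $\gamma_0$ an odd number of times, that is, exactly if it is non-contractible.
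Any two non-contractible closed curves in the projective plane meet.
Thus $\Gamma_0$ is the union of $k$ edge-disjoint odd cycles, one for each line, and $\ocp(\Gamma_0)=1$.

\subsection{The hypergraph $H_k$}

For each vertex $z$ of degree $4$ in $\Gamma_0$, add a new vertex $z'$ to all four edges at $z$.
No two vertices of degree $4$ are adjacent, so the hyperedges of the resulting hypergraph $H_k$ have size at most $3$.
The matrix $M(H_k)$ arises from $M(\Gamma_0)$ by repeating rows.
This changes neither $\Delta$ nor the fractionality, and both equal $2$.
Where $\gamma_i$ and $\gamma_j$ cross, let the cycle of one line use $z$ and the cycle of the other use $z'$.
This gives $k$ odd cycles in $H_k$ that share no vertex and no hyperedge, and proves (i).

\subsection{The hypergraph $G_k$}

Around each crossing of $\gamma_i$ and $\gamma_j$ with $i,j\ge1$, take a small disc that avoids all other lines.
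Inside it, redraw the two curves so that they cross at one point and touch at a second point.
The two arcs between these points bound a \emph{digon}.
Replace both arcs by paths of length $2$, and treat all other segments as before.
The resulting embedded graph $\Gamma_1$ is again the union of $k$ edge-disjoint odd cycles $Z_1,\dots,Z_k$.
Its odd cycles are again non-contractible, so any two of them share a vertex.

Each vertex $z$ of degree $4$ in $\Gamma_1$ lies on two of the cycles $Z_i$.
Split $z$ into two vertices $a_z$ and $v_z$, one for each of these cycles.
Choose the names so that, for the two ends $z$ and $z'$ of a digon, $a_z$ and $a_{z'}$ lie on different cycles.
This produces a graph $\Gamma$ that consists of $k$ vertex-disjoint odd cycles.
Obtain $G_k$ from $\Gamma$ by adding $v_z$ to both edges at $a_z$, for every $z$.
The hyperedges of $G_k$ have size at most $3$, and its degrees are at most $4$.

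\paragraph{Determinant and fractionality.}
We have $M(G_k)=L\,M(\Gamma)$, where $L$ adds row $a_z$ to row $v_z$ for every $z$.
As $\det L=1$, we get $|\det M(G_k)|=2^k$.
Moreover,
\[
[\,M(G_k)\mid I\,]=L\,[\,M(\Gamma)\mid L^{-1}\,].
\]
The matrix $[\,M(\Gamma)\mid L^{-1}\,]$ has entries in $\{0,\pm1\}$ and at most two nonzero entries per column.
Nonsingular square matrices of this kind have half-integral inverses; see, e.g.,~\cite{AK}.
Since $L^{-1}$ is integral, every basis of $[\,M(G_k)\mid I\,]$ has a half-integral inverse.
The inverse of any nonsingular submatrix of $M(G_k)$ is a submatrix of such an inverse.
As $M(G_k)$ is not TU, its fractionality is $2$.

\paragraph{Odd cycles.}
Let $C$ be an odd cycle in $G_k$.
It cannot contain both $a_z$ and $v_z$.
Otherwise its two hyperedges at $a_z$ would both restrict to $\{a_z,v_z\}$, which cannot happen in a cycle of length at least $3$.
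Identifying $a_z$ and $v_z$ with $z$ maps each hyperedge of $G_k$ onto the corresponding edge of $\Gamma_1$.
It therefore maps $C$ onto an odd cycle $\bar C$ of $\Gamma_1$.

Suppose that $C$ and $C'$ are odd cycles in $G_k$ and that no hyperedge of $C$ contains a vertex of $C'$.
Then $\bar C$ and $\bar C'$ are edge-disjoint, so all their common vertices have degree $4$.
Let $z$ be a common vertex.
All four hyperedges at $z$ contain $v_z$, so $v_z$ is not a vertex of $C'$, and $C'$ passes through $a_z$.
Hence
\begin{equation}\label{eq:roles}
\text{at every common vertex $z$, the cycle $\bar C'$ uses the two edges of $\Gamma$ at $a_z$,}
\end{equation}
and $\bar C$ uses the other two.

A common vertex $z$ exists.
By~\eqref{eq:roles}, each of $\bar C$ and $\bar C'$ contains one side of the digon at $z$.
So the other end $z'$ of this digon is also a common vertex.
The side contained in $\bar C'$ lies on the cycle $Z_i$ through $a_z$.
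By our choice of names, this side ends in $v_{z'}$ and not in $a_{z'}$.
This contradicts~\eqref{eq:roles} at $z'$.

\paragraph{The dual.}
By Lemma~\ref{lem:rank3} and the previous paragraphs, $M(G_k)^\top$ has no packing of two cycles.
It has a cycle, and all its cycles have order $2$ because the fractionality is $2$.
Thus $\omega(M(G_k)^\top)=2$, which completes the proof of (ii).\qed

\section{Future directions}\label{sec:future}

Our function $f$ is very large, because Theorem~\ref{thm:GGW} is applied twice in succession.
We do not know whether a polynomial suffices.
A linear function does not.
Let $A$ be block diagonal with blocks $M(G_k)$ and $M(G_k)^\top$, and put $\delta:=\Delta(G_k)$.
All cycles in $A$ have order $2$, and each restricts to a cycle in at least one block.
Hence $\pi(A)\le2\delta$ by Theorem~\ref{thm:examples}(ii), whereas $\Delta(A)=\delta^2$.

It would also be useful to understand a single cycle of large order.
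The example after Definition~\ref{def:cycle} has a hyperedge of large size.
If both the hyperedge sizes and the degrees are bounded, does a cycle of large order force a packing of many cycles of order $2$, in the hypergraph or in its dual?
A positive answer would remove all larger orders from Theorem~\ref{thm:main} for such hypergraphs.

Finally, the algorithmic aim stated in~\cite{CNP} is not reached here.
It is to solve the matching and independent set problems in laminar hypergraphs with bounded subdeterminants.
Theorem~\ref{thm:examples} shows that the packing number which corresponds to this hypothesis is neither the disjoint nor the independent odd cycle packing number, already for hyperedges of size at most $3$.

\end{document}
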